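# Identifying Latent Concepts under Interactions of Arbitrary Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when an autoencoder with a structured decoder is forced to recover the latent concepts behind its data. Existing guarantees based on limited interaction require the concepts to combine additively or through polynomial terms. We allow arbitrary smooth interactions. For generic generators, we give a necessary and sufficient condition on the pattern of interactions for the concepts to be identifiable. We prove a related statement for deep generators and for learners that do not know the latent dimension. We also determine which unseen combinations are then decoded correctly. In particular, we prove the conjecture of Brady et al. that interaction asymmetry gives disentanglement and compositional generalization at every order.

## 1 Introduction

Representation learning aims to split data into parts, such as the objects in a scene, and to recombine these parts in new ways. Reconstruction alone cannot achieve this, because an invertible mixing of the latent code can be undone by the decoder [7]. Some structure must be imposed, and a natural choice is to limit how the parts interact.

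This approach is known to work when objects affect disjoint pixels [2] or when their effects add up [8]. Brady et al. [3] extended it to additive decoders with polynomial cross terms of degree $n\le2$, and conjectured that their results hold for every $n$. Even for large $n$, however, such interactions have only finitely many parameters. They do not include a general function of two objects, such as the shadow that one casts on the other. These results also assume that the latent dimension is known.

We show that interactions need not be simple, provided that some of them are absent. For a generic generator with $K$ concepts, arbitrary smooth interactions among every $K-1$ of them are compatible with identifiability. It suffices that the output has one more dimension than the latent space, and neither bound can be improved. Here "generic" means with probability one after an arbitrarily small random polynomial perturbation.

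The same mechanism applies when the learner has the wrong architecture or too many latent dimensions. We also prove an extrapolation theorem that needs no genericity. Together with a rank criterion, it settles the conjecture of [3].

## 2 Related work

Identifiability of object-centric decoders was proved in [2, 8], and its consequences for unseen combinations were studied in [8, 15]. The closest work to ours is [3], which derives both properties from *interaction asymmetry* and a rank condition called *sufficient independence*. Matthes et al. [10] obtain identifiability from several independence criteria, including conditions on derivatives of arbitrary order. The disentanglement half of the conjecture, our Proposition 5(i), is close to their result and follows the strategy of [3]. To our knowledge, the extrapolation half and Theorems 2 and 3 are new. Recent work on extrapolation with interactions [12, 16] assumes that attributes or covariates are observed.

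For additive decoders with scalar concepts, the question is related to the Lie–Wirtinger theory of hypersurfaces that are sums of curves in two different ways [9]. That theory provides nontrivial exceptions to identifiability.

Our proofs use several older ideas. Comparing tangent spaces at a generic point is standard for tensor decompositions [4]. Sums of unknown functions with fixed variable coefficients appear in work on Hilbert's thirteenth problem [14], and we eliminate them by Abel's method, as in web geometry [11]. Our notion of genericity is that of prevalence [6]. Finally, we use the dimension formula for interaction decompositions on finite product sets [5, 13].

## 3 Preliminaries

A latent vector $z=(z_1,\dots,z_K)\in\mathbb R^d$ consists of $K\ge2$ *slots* $z_i\in V_i=\mathbb R^{d_i}$. Data are produced by a *generator* $f:\mathbb R^d\to\mathbb R^m$, with $z$ ranging over a nonempty open set $\Omega$. All maps are $C^\infty$, and $j^ku$ denotes the Taylor polynomial of degree $k$ of $u$ at a specified point.

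A *solution* is a decoder $\hat f:\mathbb R^e\to\mathbb R^m$ together with a map $h:\Omega\to\mathbb R^e$ such that
$$\hat f\circ h=f\quad\text{on }\Omega .$$
A perfect autoencoder gives a solution, with $h$ equal to the encoder composed with $f$. We assume nothing about the distribution of $z$ on $\Omega$.

Suppose that $e=d$ and that the code has the same slot sizes as $z$. Let $\mathcal B$ be the closed set of $d\times d$ matrices that are block diagonal up to a permutation of slots of equal size. A solution is *disentangled* if $Dh(z)\in\mathcal B$ for all $z\in\Omega$. If $h$ is a local diffeomorphism and $\Omega$ is convex, this means that $h(z)=(h_1(z_1),\dots,h_K(z_K))$ after relabeling.

We also consider deep maps. Fix $n\ge1$. A *network* is an ordered list of modules, the last of which gives the output. Module $\gamma$ computes a vector $g_\gamma(x_\gamma)$, where $x_\gamma$ is a fixed set of coordinates of the network's input and of earlier outputs. A module is either *free*, so that $g_\gamma$ is any smooth map, or *polynomial*, so that $g_\gamma$ is any polynomial map of degree at most $n$. At least one module is free. The *size* of the network is its input dimension plus the output dimensions of all its modules.

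The *sensitivity* $A_\gamma$ is the Jacobian of the network's output with respect to a vector added to the output of $\gamma$. We regard $x_\gamma$ and $A_\gamma$ as functions of $z$. For the learner we write $\hat x_\beta$ and $\hat A_\beta$, evaluated at the code $h(z)$.

## 4 Interaction patterns

A *pattern* is a family $\Delta$ of subsets of $[K]$ that contains all singletons and is closed under taking subsets. Its maximal members are its *facets*. A map *has pattern* $\Delta$ if it is a sum of terms $f_I(z_I)$ with $I\in\Delta$, where $z_I=(z_i)_{i\in I}$. We write $\Delta_r$ for the family of sets of size at most $r$.

On finite sets, patterns are described by the following known fact ([5]; see [13, Proposition 1 and Appendix A]).

**Proposition 1.** *Let $\Gamma=\Gamma_1\times\dots\times\Gamma_p$ be finite. There is a decomposition $\mathbb R^\Gamma=\bigoplus_{I\subset[p]}E_I$ with $\dim E_I=\prod_{i\in I}(|\Gamma_i|-1)$, such that the functions with pattern $\Delta$ form the subspace $\bigoplus_{I\in\Delta}E_I$.*

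In particular, if every $|\Gamma_i|=L$, then the functions without a top interaction form a space of dimension
$$L^p-(L-1)^p\le pL^{p-1}. \tag{1}$$
On a large grid, removing one interaction therefore removes almost all dimensions. This is why a single missing interaction can identify the slots.

Let $\mathcal F(\Delta,n)$ be the class of maps
$$f(z)=P(z)+\sum_{I\in\Delta}f_I(z_I),$$
where $P$ is a polynomial of degree at most $n$ and the $f_I$ are arbitrary smooth maps.

The class considered in [3] consists of maps whose derivatives of order $n+1$ vanish whenever they involve two different slots. This class is $\mathcal F(\Delta_1,n)$. Indeed, after subtracting $j^nf$, each second derivative across slots is a polynomial of degree at most $n-2$ with zero Taylor coefficients, so the remainder is additive.

We call $\Delta$ *separating* if, for all $i\ne j$, some facet contains $i$ but not $j$. For example, $\Delta_r$ is separating exactly when $r<K$.

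## 5 Main results

Our most general result makes no assumption that the learner matches the generator. All proofs are in Appendix A.

**Theorem 2.** *For all $d,s,n$ there is an explicit integer $k_0$ with the following property. Take any network $\mathbb R^d\to\mathbb R^m$ and any $k\ge k_0$, and add a polynomial map of degree at most $k$ to each free module. For Lebesgue-almost every choice of these polynomials, the resulting generator $f$ satisfies the following.*

*Let $(\hat f,h)$ be a solution on any $\Omega$, where $\hat f$ is a network of size at most $s$ with input dimension $e$. Let $\gamma$ be a free module of $f$ such that*
$$\operatorname{rank}\,[\,Df\;\;A_\gamma\,]>e\quad\text{on }\Omega. \tag{2}$$
*Then, near each point of a dense open subset of $\Omega$, the input $x_\gamma$ is a smooth function of the input $\hat x_\beta$ of a single free module of $\hat f$.*

Thus quantities that are processed together in the generator must be brought together in the learner. Neither $h$ nor $\hat f$ is assumed to be invertible.

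For a term $f_I(z_I)$ that is added directly to the output, $A_\gamma$ is the identity. Condition (2) then says that $e<m$, so any bottleneck suffices. This is sharp: when $e=m$, we can take $h=f$ and the identity decoder.

When the learner uses the correct class, we obtain a complete classification, with a much smaller perturbation degree.

**Theorem 3.** *Consider solutions with $e=d$ and $\hat f\in\mathcal F(\Delta,n)$.*

*Suppose that $\Delta$ is separating and $m>d$. Let $q$ be the largest size of a minimal set not in $\Delta$, and let*
$$k\ge\big((d+1)(q+n)+1\big)^q .$$
*Fix $f_0\in\mathcal F(\Delta,n)$ and $z_0\in\mathbb R^d$. For almost every polynomial map $g$ with pattern $\Delta$ and degree at most $k$, the generator $f=f_0+g$ has the following properties.*

*(i) On any $\Omega$, every solution in which $h$ is a local diffeomorphism is disentangled, by a permutation that preserves $\Delta$.*

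*(ii) For every closed ball $U$ centered at $z_0$ and every $B>0$, there are $C,\alpha>0$ such that*
$$\operatorname{dist}(Dh(z_0),\mathcal B)\le C\sup_U\|\hat f\circ h-f\|^{\alpha}$$
*for all $h$ and all $\hat f\in\mathcal F(\Delta,n)$ whose derivatives of orders $0,\dots,k+1$ are bounded by $B$ on $U$ and $h(U)$, respectively.*

*Conversely, suppose that $\Delta$ is not separating or that $m=d$. Then every $f\in\mathcal F(\Delta,n)$ has, near each point where $Df$ is injective, a solution that is not disentangled and in which $h$ is a local diffeomorphism.*

The condition on $h$ in (i) is automatic when $f$ is an immersion. For $\Delta_r$ we have $q=r+1$, so the degree is polynomial in $d$ and $n$ for each fixed $r$.

We next turn to unseen combinations. Let $\Omega_I$ be the projection of $\Omega$ to the slots in $I$, and put
$$\Omega^\Delta=\{z: z_I\in\Omega_I\text{ for all }I\in\Delta\}.$$
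The following result holds for every generator in the class.

**Theorem 4.** *Let $f,\hat f\in\mathcal F(\Delta,n)$. Let $Z=\prod_iZ_i$ be a product of connected open sets, and let $h(z)=(h_1(z_1),\dots,h_K(z_K))$ with each $h_i$ a local diffeomorphism on $Z_i$. Suppose that $\hat f\circ h=f$ on an open set $\Omega\subset Z$ such that each $\Omega_i$ is dense in $Z_i$.*

*(i) If $\Delta=\Delta_1$, then $\hat f\circ h=f$ on $Z$.*

*(ii) If $\Omega$ is convex, then $\hat f\circ h=f$ on $\Omega^\Delta$. At any point outside the closure of $\Omega^\Delta$, this equality fails for some solution with $h$ the identity.*

On a convex training region, Theorems 3 and 4 combine: a generic generator is reproduced on every scene whose interacting groups have each been seen.

Finally, genericity can be replaced by rank conditions when the output is large enough. At a point $z$, let $W_\ell\subset\mathbb R^m$ be the span of the partial derivatives of $f$ of orders $1,\dots,\ell$. Let $T_i$ be the restriction of the symmetric multilinear map $D^{n+1}f(z)$ to $V_i$, and let $\operatorname{im}T_i$ be the span of its values. We call $T_i$ *indecomposable* if $T_i\ne0$ and there is no splitting $V_i=E\oplus E'$ into nonzero subspaces with $T_i(E,E',V_i,\dots,V_i)=0$.

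**Proposition 5.** *Let $(\hat f,h)$ be a solution with $h$ a local diffeomorphism. Then $Dh(z)\in\mathcal B$ in each of the following cases.*

*(i) $f,\hat f\in\mathcal F(\Delta_1,n)$, every $T_i$ is indecomposable, and the sum $W_n+\sum_i\operatorname{im}T_i$ is direct.*

*(ii) $f,\hat f$ have pattern $\Delta_r$ with $r<K$, and the partial derivatives of $f$ of order $r+1$ that involve at most $r$ slots are linearly independent modulo $W_r$.*

In (i), indecomposability is interaction asymmetry under all changes of basis within slots. The direct sum condition is the order-$n$ form of sufficient independence, which [3] formulates up to $n=2$. The passage from block Jacobians to slot-wise maps depends only on the connectivity of the support [3, 8]. Hence Proposition 5(i) and Theorem 4(i) establish the conjecture of [3] for every $n$. Both proofs use only $n+1$ continuous derivatives.

## 6 Examples and discussion

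**Example 6** (Occlusion). Suppose that object $i$ has color $c_i(z_i)$ and opacity $a_i(z_i)$ at a given pixel. Layering the objects gives the value
$$\sum_i c_ia_i\prod_{j<i}(1-a_j).$$
If at most $r$ objects ever overlap at a pixel, then every product of more than $r$ opacities vanishes, and the generator has pattern $\Delta_r$. In general it lies in no class $\mathcal F(\Delta_1,n)$. For $r<K$ and $m>d$, it can serve as $f_0$ in Theorem 3.

**Example 7** (Spare slots). Take a generic additive generator with slots of dimension $b$. Let an additive learner have any number of slots, each of dimension less than $2b$, with total dimension less than $m$. By Theorem 2, near each point of a dense open set, every true slot can be read from one learned slot. No learned slot can serve two true slots, since its differential has rank less than $2b$.

**Example 8** (Hidden features). Take a generic generator $f(z)=\sum_jF_j(u_j(z))$, where the $F_j$ are free and the scalar features $u_j$ are computed by earlier modules. Suppose that $e<m$ and that all free modules of the learner have scalar inputs, as in a network with trainable activation functions. By Theorem 2, each $u_j$ is locally, on a dense open set, a function of a single learned pre-activation.

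**Example 9** (Exceptional generators). Let $f(z)=(z_1,z_2,z_1^2+z_2^2)$. For every rotation $R$, the additive decoder $\hat f(y)=(R^{-1}y,\|y\|^2)$ gives a solution with $h=R$. Thus "almost every" cannot be removed from Theorem 3, even under interaction asymmetry.

## 7 Conclusions

For generic generators with $m>d$, identifiability is decided by which interactions are absent, however complicated the remaining ones are. The same pattern determines which unseen combinations can be decoded.

There are several limitations. The degree $k_0$ in Theorem 2 is very large, and the conclusion is local, so the module that carries a concept may vary across the data. The constants in Theorem 3(ii) are not explicit. Our results also describe decoders that fit the data, and do not say whether training finds them.

## A Proofs

We use two facts from real algebraic geometry [1, Chapter 2].

- Every semialgebraic set is a finite disjoint union of connected semialgebraic analytic submanifolds.
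- (Łojasiewicz.) If $a,b$ are continuous semialgebraic functions on a compact semialgebraic set, and $a$ vanishes wherever $b$ does, then $|a|\le C|b|^\alpha$ for some $C,\alpha>0$.

The first lemma says that a learner that fits a generic generator can also follow its infinitesimal perturbations.

**Lemma 10.** *Let $\Phi:\Theta\to J$ be a polynomial map and $\Psi:G\to J$ a smooth map between finite-dimensional real vector spaces. For almost every $g\in G$, every $\theta$ with $\Phi(\theta)=\Psi(g)$ satisfies*
$$\operatorname{im}D\Psi(g)\subset\operatorname{im}D\Phi(\theta).$$

*Proof.* On a connected semialgebraic analytic manifold, the locus where the restriction of $\Phi$ has less than its maximal rank is semialgebraic and of smaller dimension. By induction on dimension, $\Theta$ is a finite union of manifolds on each of which $\Phi$ has constant rank.

By the constant rank theorem, these manifolds are covered by countably many relatively open pieces $X$ with the following property. The image $Y=\Phi(X)$ is the zero set of a submersion $\rho$ on an open subset of $J$, and $T_{\Phi(\theta)}Y\subset\operatorname{im}D\Phi(\theta)$ for all $\theta\in X$.

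The zeros of a smooth scalar function at which its differential is nonzero form a hypersurface, which is a null set. Apply this to each component of $\rho\circ\Psi$. For almost every $g\in\Psi^{-1}(Y)$ we get $D\rho\,D\Psi(g)=0$, that is, $\operatorname{im}D\Psi(g)\subset T_{\Psi(g)}Y$. The union of the exceptional sets over all pieces is null. ∎

For the next lemma, define $M_0=0$ and $M_{i+1}=M_i+(M_i+1)^{d-1}$. Vector fields act on functions by differentiation.

**Lemma 11.** *Let $t,b_1,\dots,b_N$ be smooth functions on a nonempty open subset of $\mathbb R^d$. Let $v_1,\dots,v_N$ be smooth vector fields such that each $v_it$ is nowhere zero. On some smaller nonempty open set, there is a linear differential operator $\mathcal L$ of order $M\le M_N$, with smooth coefficients, such that:*

1. *$\mathcal L(b_i\varphi)=0$ whenever $v_i\varphi=0$;*
2. *the principal symbol $\sigma_{\mathcal L}(z,dt)$ is nowhere zero.*

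*Proof.* For $N=0$, take the identity. Suppose that $\mathcal L$ works for the first $N-1$ indices and has order $M\le M_{N-1}$. Choose local coordinates $y$ in which $v=v_N=\partial/\partial y_1$. If $v\varphi=0$, then
$$\mathcal L(b_N\varphi)=\sum_{|\alpha|\le M}c_\alpha\,\partial^\alpha\varphi ,$$
where $\alpha$ ranges over multi-indices in $y_2,\dots,y_d$. There are at most $(M+1)^{d-1}$ coefficients $c_\alpha$, and they do not depend on $\varphi$.

We annihilate these coefficients one at a time. If a coefficient $c$ is identically zero, we discard it. Otherwise we shrink the domain so that $c\ne0$ and apply $v-(vc)/c$. This kills $c$, and we replace the remaining coefficients by their images.

Let $\mathcal R$ be the composition of these first-order operators. It kills every $c_\alpha$. It also commutes with multiplication by $\partial^\alpha\varphi$, since $v\,\partial^\alpha\varphi=0$. Hence $\mathcal R\mathcal L$ satisfies the first condition for all $i\le N$, and its order is at most $M_N$. Its symbol at $dt$ is that of $\mathcal L$ times a power of $vt$, which is nonzero. ∎

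**Proof of Theorem 2.** Put $N=s(s+1)^n$ and $k_0=M_N$. Let $g$ be the vector of perturbation coefficients, and let $f_g$ be the corresponding generator.

*Step 1: linearization.* Fix a learner architecture and a rational point $z_0$. Let $\theta$ list the coefficients of a polynomial map $h$ and of polynomial module functions. We allow degree $k+1$ for $h$ and the free modules, and degree $n$ for the others. Apply Lemma 10 to
$$\Phi(\theta)=j^k(\hat f\circ h),\qquad \Psi(g)=j^kf_g,$$
with Taylor polynomials taken at $z_0$. There are countably many architectures and rational points. We fix $g$ outside all the resulting null sets.

Now take a smooth solution on $\Omega$ and a rational point $z_0\in\Omega$. Replace $h$ by its Taylor polynomial of degree $k+1$ at $z_0$, and do the same for each free module $\beta$ at $\hat x_\beta(z_0)$. This gives $\theta$ with $\Phi(\theta)=\Psi(g)$. It leaves $\hat x_\beta$, $\hat A_\beta$ and $D\hat f\circ h$ unchanged to order $k$ at $z_0$, because they involve only values and first derivatives of the modules.

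By the chain rule, Lemma 10 therefore gives the following. For every polynomial map $\psi$ of degree at most $k$, there are polynomial maps $\eta$ and $\psi_\beta$ such that
$$j^k\big(A_\gamma\,\psi(x_\gamma)\big)=j^k\Big((D\hat f\circ h)\,\eta+\sum_\beta\hat A_\beta\,\psi_\beta(\hat x_\beta)\Big)\quad\text{at }z_0, \tag{3}$$
where $\deg\psi_\beta\le n$ if $\beta$ is a polynomial module.

*Step 2: a direction seen by no module.* It suffices to show that every nonempty open $W\subset\Omega$ contains a nonempty open set on which the conclusion holds. Shrink $W$ so that $D\hat f\circ h$ and all the $D\hat x_\beta$ have constant rank.

For each free module $\beta$, let $O_\beta\subset W$ be the open set on which the row space of $Dx_\gamma$ is not contained in that of $D\hat x_\beta$. If some $O_\beta$ is not dense in $W$, then containment holds on a nonempty open set. By the constant rank theorem, $x_\gamma$ is there locally a smooth function of $\hat x_\beta$, and we are done.

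Otherwise, choose $z_*\in\bigcap_\beta O_\beta$. We derive a contradiction. A real vector space is not a finite union of proper subspaces. Hence there is a linear function $t$ of $x_\gamma$ such that $dt(z_*)$ lies outside the row space of $D\hat x_\beta(z_*)$ for every free $\beta$. By constancy of rank, near $z_*$ there are smooth vector fields $v_\beta$ with
$$v_\beta\hat x_\beta=0,\qquad v_\beta t\ne0 .$$

The image of $D\hat f\circ h$ contains that of $Df$ and has dimension at most $e$. By (2), at $z_*$ it misses $A_\gamma w$ for some vector $w$. Using constancy of rank again, we find a smooth row vector $\nu(z)$ near $z_*$ with
$$\nu\,(D\hat f\circ h)=0,\qquad \nu A_\gamma w\ne0 .$$

*Step 3: elimination.* Multiply the map inside the right side of (3) by $\nu$. The term containing $\eta$ disappears. What remains has the form $\sum_ib_i\varphi_i$ with $v_i\varphi_i=0$, as follows.

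- Each output coordinate of a free module $\beta$ gives one term. Here $b_i$ is an entry of $\nu\hat A_\beta$, the function $\varphi_i$ is an entry of $\psi_\beta(\hat x_\beta)$, and $v_i=v_\beta$.
- Each output coordinate of a polynomial module gives at most $(s+1)^n$ terms. Here $b_i$ is an entry of $\nu\hat A_\beta$ times a monomial in $\hat x_\beta$, the function $\varphi_i$ is constant, and $v_i$ is any of the fields from Step 2.

There are at most $N$ terms, and the $b_i$ and $v_i$ depend on neither $\psi$ nor $z_0$. Let $\mathcal L$ be the operator from Lemma 11, of order $M\le k$. Choose a rational point $z_0$ in its domain, and take $\psi(x_\gamma)=(t-t(z_0))^Mw$. By (3),
$$0=\mathcal L\big(\nu A_\gamma w\,(t-t(z_0))^M\big)(z_0)=M!\;\sigma_{\mathcal L}(z_0,dt)\,(\nu A_\gamma w)(z_0).$$
The right side is nonzero, which is the required contradiction. ∎

For Theorem 3 we need one fact from linear algebra. Let $N_I$ be the space of row vectors supported on the slots in $I$, and put $\mathcal N=\bigcup_{I\in\Delta}N_I$.

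**Lemma 12.** *Let $\Delta$ be separating and let $H$ be an invertible $d\times d$ matrix. If $\mathcal NH^{-1}\subset\mathcal N$, then $H\in\mathcal B$, and its permutation preserves $\Delta$.*

*Proof.* The algebraic sets $\mathcal NH^{-j}$ form a descending chain, which must stabilize. Since $H$ is invertible, it follows that $\mathcal NH=\mathcal N$. The maximal linear subspaces of $\mathcal N$ are the spaces $N_I$ of the facets. Thus $H$ permutes these spaces, and hence also their minimal nonzero intersections. As $\Delta$ is separating, these intersections are exactly the spaces $N_{\{i\}}$. ∎

**Proof of Theorem 3.** We first prove a statement at one fixed point $z_0$.

*Claim.* For almost every $g$, if $\hat f\in\mathcal F(\Delta,n)$ and $j^k(\hat f\circ h)=j^kf$ at $z_0$, then $H=Dh(z_0)$ satisfies the hypothesis of Lemma 12.

Taylor truncation preserves $\mathcal F(\Delta,n)$, so we may assume that $\theta=(\hat f,h)$ consists of polynomials of degree at most $k$. Apply Lemma 10 to $\Phi(\theta)=j^k(\hat f\circ h)$ and $\Psi(g)=j^k(f_0+g)$. We also discard the null set of $g$ for which $Df(z_0)$ is not injective. Then $H$ is invertible, and $D\hat f$ has rank $d$ at $y_0=h(z_0)$.

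Choose $d$ independent rows of $D\hat f(y_0)$ and one further row, with index $a$. Near $y_0$ there is a smooth row vector $\nu(y)$, supported on these $d+1$ indices, with $\nu_a=1$ and $\nu D\hat f=0$.

Let $\xi\in\mathcal N$, and put $t(z)=\xi(z-z_0)$ and $c=\xi H^{-1}$. We must show that $c\in\mathcal N$. For $0\le j\le k$, the map $t^je_a$ is an allowed perturbation, where $e_a$ is the $a$th basis vector of $\mathbb R^m$. Lemma 10 gives $F_j\in\mathcal F(\Delta,n)$ and $\eta_j$ such that
$$t^je_a=F_j\circ h+(D\hat f\circ h)\,\eta_j+O(\|z-z_0\|^{k+1}).$$
Multiply by $\nu\circ h$ and substitute $z=h^{-1}(y_0+\varepsilon w)$. Since $t=\varepsilon\,cw+O(\varepsilon^2)$, we obtain
$$\lim_{\varepsilon\to0}\varepsilon^{-j}(\nu F_j)(y_0+\varepsilon w)=(cw)^j\qquad(w\in\mathbb R^d). \tag{4}$$

Suppose that $c\notin\mathcal N$. Then the slots on which $c$ is nonzero contain a minimal set $S\notin\Delta$, of size $p\le q$. In each slot of $S$, choose a coordinate where $c$ is nonzero, and call these entries $c_1,\dots,c_p$. Put $L=(d+1)(q+n)+1$. Let $\Gamma$ be the grid in these $p$ coordinates with sides
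$$\Gamma_i=\{0,\dots,L-1\}\cdot L^{i-1}/c_i ,$$
all other coordinates being zero. The $L^p$ numbers $cw$, for $w\in\Gamma$, are distinct.

Restrict a scalar function in $\mathcal F(\Delta,n)$ to $y_0+\varepsilon\Gamma$. Each term indexed by $I\in\Delta$ omits at least one of the $p$ variables, since $S\not\subset I$. The polynomial part contributes at most $n^p$ monomials that contain all of them. By (1), these restrictions span a space of dimension at most
$$pL^{p-1}+n^p\le(q+n)L^{p-1}.$$
As $\nu$ has at most $d+1$ nonzero entries, the restrictions of all the functions $\nu F_j$ lie in a space of dimension at most $(d+1)(q+n)L^{p-1}<L^p$.

Since $L^p\le k$, we can form the square matrix
$$\big[\varepsilon^{-j}(\nu F_j)(y_0+\varepsilon w)\big]_{w\in\Gamma,\;0\le j<L^p}.$$
It is singular for every small $\varepsilon\ne0$. By (4), it converges to a nonsingular Vandermonde matrix. This contradiction proves the claim.

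For (i), apply the claim and Lemma 12 at every rational point of $\Omega$. The conclusion extends to all of $\Omega$ by continuity of $Dh$.

For (ii), put $u=\hat f\circ h-f$ and $\epsilon=\sup_U\|u\|$. The derivatives of $u$ of order $k+1$ are uniformly bounded on $U$. Hence $\|j^ku\|\le\epsilon+C\delta^{k+1}$ on the ball of radius $\delta$ about $z_0$, for small $\delta$. By equivalence of norms on polynomials, the coefficients of $j^ku$ are at most $C'\delta^{-k}(\epsilon+\delta^{k+1})$. For small $\epsilon>0$, taking $\delta=\epsilon^{1/(k+1)}$ gives
$$\|\Phi(\theta)-j^kf\|\le C''\epsilon^{1/(k+1)},$$
where $\theta$ consists of the Taylor polynomials of $\hat f$ and $h$. This also holds for $\epsilon=0$.

These $\theta$ lie in a fixed compact ball. On that ball, $\operatorname{dist}(Dh(z_0),\mathcal B)$ and $\|\Phi(\theta)-j^kf\|$ are continuous and semialgebraic. By the claim, the first vanishes wherever the second does. The Łojasiewicz inequality now gives (ii) for small $\epsilon$. For other $\epsilon$ it follows by increasing the constant, since $Dh(z_0)$ is bounded.

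For the converse, suppose that every facet containing $i$ also contains $j\ne i$. Let $h$ replace $z_i$ by $z_i+Rz_j$, for a nonzero matrix $R$. Then $\hat f=f\circ h^{-1}$ belongs to $\mathcal F(\Delta,n)$, and $Dh\notin\mathcal B$. If instead $m=d$ and $Df(z)$ is invertible, choose an invertible $R$ with $R\,Df(z)\notin\mathcal B$. Then take $h=Rf$ and $\hat f(y)=R^{-1}y$. ∎

**Proof of Theorem 4.** Put $u=\hat f\circ h-f$. For $S\subset[K]$, let $D_S$ be the tensor of mixed derivatives with one derivative in each slot of $S$. We work with one output coordinate at a time.

*Step 1: $D_Su=0$ on $Z$ for $S\notin\Delta$.* Since $h$ acts slot by slot, $D_S$ kills all terms indexed by $\Delta$. Thus $D_Su=Q-D_SP$, where $Q=D_S(\hat P\circ h)$ and $P,\hat P$ are the polynomial parts of $f,\hat f$.

For $i\notin S$, let $\mathcal C_i$ be the family of functions $\mu\circ h_i$, where $\mu$ ranges over the monomials of degree at most $n$. For $i\in S$, let $\mathcal C_i$ consist of the differentials of these functions,ances with $\mu$ constant being omitted. Because $h_i$ is a local diffeomorphism, each $\mathcal C_i$ is linearly independent on every nonempty open subset of $Z_i$.

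Fix $i$. Expanding $\hat P$ in monomials gives
$$Q(z)=\sum_\lambda\varphi_\lambda(z_i)\otimes\chi_\lambda(z_{[K]\setminus\{i\}}),$$
where $\varphi_\lambda\in\operatorname{span}\mathcal C_i$ and the $\chi_\lambda$ are distinct tensor products of members of the other families. The $\chi_\lambda$ are linearly independent on every product of nonempty open sets.

Take an open box in $\Omega$. There $Q=D_SP$, which is a polynomial of degree less than $n$. Differentiating $n$ times in slot $i$ and using independence shows that $D^n\varphi_\lambda=0$ on the $i$th side of the box. These sides cover $\Omega_i$, so by density $D^n\varphi_\lambda=0$ on $Z_i$. As $Z_i$ is connected, each $\varphi_\lambda$ is a polynomial of degree less than $n$.

Thus $Q$ is a polynomial of bounded degree in each slot separately, and so is a polynomial on $Z$. It agrees with $D_SP$ on an open set, and therefore on all of $Z$.

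*Step 2: integration.* Let $X=Z$ in case (i) and $X=\Omega^\Delta$ in case (ii). The set $X$ is open, and its slices $\{z\in X:z_S=c\}$ are connected. They are products of connected sets in case (i), and convex in case (ii).

We show that $D_Su=0$ on $X$ for $S\in\Delta$, by downward induction on $|S|$. By Step 1 and the induction hypothesis, $D_{S\cup\{j\}}u=0$ on $X$ for every $j\notin S$. Hence $D_Su$ is constant on each slice, and is zero on each slice that meets $\Omega$. In case (ii), every nonempty slice meets $\Omega$, by the definition of $\Omega^\Delta$. In case (i), the slices that meet $\Omega$ have dense union. In both cases $D_Su=0$ on $X$, and $S=\varnothing$ gives $u=0$.

Finally, in case (ii), $\Omega^\Delta$ is a finite intersection of convex sets with a common interior point. Its closure is therefore the intersection of their closures. If $z$ lies outside this closure, then $z_I\notin\overline{\Omega_I}$ for some $I\in\Delta$. Adding to $f_I$ a bump function supported near $z_I$ gives a solution that fails at $z$. ∎

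**Proof of Proposition 5.** Put $H=Dh(z)$ and $U_j=H^{-1}V_j$. Let $\pi_I$ be the projection to the slots in $I$. Locally $\hat f=f\circ h^{-1}$, so the chain rule gives
$$D^{\ell+1}\hat f(h(z))[Hw_0,\dots,Hw_\ell]\equiv D^{\ell+1}f(z)[w_0,\dots,w_\ell]\pmod{W_\ell}. \tag{5}$$

(i) Take $\ell=n$, with $w_0\in U_j$ and $w_1\in U_{j'}$ for $j\ne j'$. The left side of (5) is zero, and the right side is $\sum_iT_i(\pi_iw_0,\dots,\pi_iw_n)$. By the direct sum condition,
$$T_i(\pi_iU_j,\pi_iU_{j'},V_i,\dots,V_i)=0\quad\text{for every }i.$$

The radical $\{w:T_i(w,V_i,\dots,V_i)=0\}$ is zero. Otherwise it would be a proper nonzero subspace, and together with any complement it would decompose $T_i$.

Fix $i$, and choose $j$ with $E=\pi_iU_j\ne0$. Put $E'=\sum_{j'\ne j}\pi_iU_{j'}$. Then $E+E'=V_i$, and $E\cap E'$ lies in the radical. Indecomposability forces $E'=0$. So each $i$ has exactly one index $j(i)$ with $\pi_iU_{j(i)}\ne0$.

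Every $U_j$ is nonzero, so $i\mapsto j(i)$ is onto, and hence is a permutation. Thus $U_{j(i)}\subset V_i$ for all $i$. Counting dimensions gives equality, so $H\in\mathcal B$.

(ii) Take $\ell=r$, with $w_0,\dots,w_r$ in distinct spaces $U_j$. The left side of (5) is again zero. Expand the product $\partial_{w_0}\cdots\partial_{w_r}$ as a polynomial in the coordinate derivatives. Monomials that involve $r+1$ slots kill $f$. By the independence assumption, all other monomials have coefficient zero.

For $|I|\le r$, it follows that $\prod_a\partial_{\pi_Iw_a}=0$ as a polynomial, so some $\pi_Iw_a$ is zero. Hence at most $r$ of the spaces $U_j$ have nonzero projection under $\pi_I$. This says that $N_IH^{-1}\subset\mathcal N$ for every $I\in\Delta_r$, and Lemma 12 applies. ∎
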